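# Limits of basis transformations for piecewise constant coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** An alternative to the fused lasso is to change the basis and then apply soft thresholding or the ordinary lasso. We study how well this can work when the $p$ coefficients have at most $k$ jumps, the design is orthonormal, the errors are Gaussian, the thresholds are non-random and $p/k$ is large. Write $\Lambda=\log(p/k)$; for $k\ge2$ the minimax risk has order $k\Lambda$. Every orthonormal basis has worst-case risk at least of order $k\Lambda^2$, and so does translation invariant Haar soft thresholding. For soft thresholding in the best tight frame, of any size, the exact order is $k\Lambda^{3/2}$. In contrast, we construct a non-orthogonal basis in which the ordinary lasso has risk $O\{k\Lambda(\log\Lambda)^4\}$, with no condition on the spacing of the jumps. The same gap between orthonormal and general bases holds for the sample size in noiseless recovery from a Gaussian design.

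*Keywords*: Cycle spinning; Fused lasso; Lasso; Lower bounds; Soft thresholding; Tight frames; Wavelets

## 1. Introduction

We consider a regression problem with $N$ cases and $p$ ordered features, whose coefficients $\beta_1,\ldots,\beta_p$ are constant over a few blocks. For this problem Tibshirani *et al.* (2005) proposed the fused lasso, which bounds both $\sum|\beta_j|$ and $\sum|\beta_j-\beta_{j-1}|$. In their Section 5.2 they examined a cheaper competitor: write $\beta=W\gamma$ and estimate $\gamma$ by soft thresholding or by the lasso. With Haar wavelets this did poorly, and they suggested the lack of translation invariance as one reason.

How much of the loss is due to the Haar basis, and how much would remain with any choice? Table 1 gives our answers for an orthonormal design with Gaussian errors. No other orthonormal basis improves the order of the risk, and neither does averaging over translations. Redundancy can remove the square root of the extra logarithm, and no more. Giving up orthogonality removes almost all of it, with one basis and one $L_1$-penalty.

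**Table 1.** Order of the worst-case risk over vectors with at most $k$ jumps ($\Lambda=\log(p/k)$ large; best non-random thresholds)

| *Method* | *Risk* | *Source* |
|---|---|---|
| Soft thresholding, best orthonormal basis | $k\Lambda^2$ | Theorem 1 |
| Haar soft thresholding averaged over shifts ($p$ dyadic) | $k\Lambda^2$ | Theorem 1 |
| Soft thresholding, best tight frame | $k\Lambda^{3/2}$ | Theorems 1 and 2 |
| Lasso, best basis | at most $k\Lambda(\log\Lambda)^4$ | Theorem 3 |
| Best estimator of any kind ($k\ge2$) | $k\Lambda$ | Gao *et al.* (2020) |

Section 2 defines the estimators and reviews earlier work. Section 3 proves the lower bounds. The optimal frame is constructed in Section 4 and the non-orthogonal basis in Section 5. Section 6 treats Gaussian designs with $p\gg N$, and Section 7 discusses what remains open.

## 2. The fused lasso and basis transformations

When $X^{\mathrm T}X=I$ and the errors are Gaussian with known variance, the linear model reduces after scaling to
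$$Y=\beta+g,\qquad g\sim N(0,I_p).$$
The risk of an estimator is $E\|\hat\beta-\beta\|^2$. Let $\mathcal P_k$ be the set of vectors with $\beta_j\ne\beta_{j+1}$ for at most $k$ values of $j$. Throughout, $k\ge1$ and $p/k$ exceeds a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. 'Dyadic' means a power of 2.

A *tight frame* is a finite family of vectors $\varphi_i$ with weights $w_i>0$ such that $\sum w_i\varphi_i\varphi_i^{\mathrm T}=I$. Given non-random thresholds $0\le\lambda_i<\infty$, its soft threshold estimator is
$$\hat\beta(Y)=\sum_i w_i\,\eta(\langle\varphi_i,Y\rangle;\lambda_i)\,\varphi_i,\qquad \eta(x;\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+ .\tag{1}$$
This includes the weighted lasso in an orthonormal basis. It also includes any average of such estimators, for example cycle spinning (Coifman and Donoho, 1995). We shall use the elementary bounds
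$$\Big\|\sum w_i\alpha_i\varphi_i\Big\|^2\le\sum w_i\alpha_i^2,\qquad E\,\eta(g_1;\lambda)^2\le e^{-\lambda^2/2}.\tag{2}$$

A vector in $\mathcal P_k$ has at most $Ck\Lambda$ non-zero coefficients in the Haar basis obtained by repeated bisection. Each costs at most $1+\lambda^2$ (Donoho and Johnstone, 1994), so $\lambda^2=2\Lambda$ gives risk at most $Ck\Lambda^2$. By convexity the same holds after averaging over cyclic shifts.

Our lower bounds use only well separated jumps. Let $M$ be the largest dyadic number not exceeding $p/(3k)$, and let $h_t$ be the indicator of $\{1,\ldots,t\}$. Define
$$\mathcal S_k=\Big\{\sum_{r=1}^k(-1)^rh_{t_r}:\ t_r\in I_r\Big\},\qquad I_r=\{(2r-1)M,\ldots,2rM-1\}.$$

On multiples of these vectors, the fused lasso with the true bounds has risk at most $Ck\Lambda$. For the fusion constraint alone this is corollary 2.3 of Guntuboyina *et al.* (2020). The worst risk over multiples of $\beta$ is the mean-squared projection of $g$ on the tangent cone (Oymak and Hassibi, 2016), and a second constraint only shrinks that cone.

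Separation matters here. For adjacent alternating jumps and large $k$, Cai and Xu (2015) showed that the same quantity for fusion is at least $c\sqrt{kp}$. If we add a constant to make all coefficients positive, the lasso constraint lowers it by only $\frac12$. Spacing also enters the fusion bounds of Dalalyan *et al.* (2017) and Genzel *et al.* (2022). Penalizing the number of jumps attains $k\Lambda$ without spacing conditions (Birgé and Massart, 2001), but it is not convex.

Lower bounds that hold for all orthonormal bases go back to Kashin (1985) and, in statistics, Donoho (1993). The closest work is that of Kashin (2002), and of Kashin and Meleshkina (2014) for certain frames, on approximating indicators of intervals by few terms. From this literature we borrow the idea of testing an arbitrary system against a known orthonormal one. Counting terms does not determine the risk of estimator (1), however, because the shrinkage biases of different frame vectors can cancel. The next two sections measure how much cancellation is possible.

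## 3. Lower bounds for soft thresholding

### 3.1. A trade-off between bias and variance

For dyadic $\ell\ge2$ let
$$\psi_{\ell,x}=\ell^{-1/2}(2h_{x+\ell/2}-h_x-h_{x+\ell})$$
be the unit Haar vector on $(x,x+\ell]$. For each integer $\omega$, the vectors with $x\equiv\omega\pmod\ell$ are orthonormal. Averaging over $\omega$ gives, for any matrix $A$,
$$\sum_{\ell}\sum_{x=0}^{p-\ell}\ell^{-1}(\psi_{\ell,x}^{\mathrm T}A\psi_{\ell,x})^2\le\|A\|_{\mathrm F}^2.\tag{3}$$

By rescaling the weights and thresholds, we may assume in this section that $\|\varphi_i\|=1$. Divide the indices into *low* and *high* ones, with $\lambda_i\ge\tau$ for every high index. Put
$$A_0=\sum_{i\text{ low}}w_i\varphi_i\varphi_i^{\mathrm T},\qquad A(\beta)=\sum_{i\text{ high},\ \langle\varphi_i,\beta\rangle\ne0}w_i\varphi_i\varphi_i^{\mathrm T},$$
$$\mu(\beta)=\sum_iw_i\lambda_i\operatorname{sgn}\langle\varphi_i,\beta\rangle\,\varphi_i .$$
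Let $B$ and $V$ be the maxima of $\|\mu(\beta)\|^2$ and $\|A(\beta)\|_{\mathrm F}^2$ over $\mathcal S_k$.

*Lemma 1.* If $\|A_0\|_{\mathrm F}^2\le k(p/k)^{1/4}$ and $V\le k\Lambda^3$, then
$$B\,(V+k\Lambda)\ge c\,\tau^2k^2\Lambda^2 .$$

*Proof.* Let $L$ be the smallest dyadic number above $C_1\{1+V/(k\Lambda)\}$, where $C_1\ge2$ is a large constant. Let $\mathcal L$ be the set of dyadic $\ell\in[2,(p/k)^{1/2}]$. Then $|\mathcal L|\ge c\Lambda$, and $L\ell\le M$ for $\ell\in\mathcal L$. Draw $\beta\in\mathcal S_k$ by taking the $t_r$ independent and uniform.

Fix $r$ and $\ell\in\mathcal L$. Partition $I_r$ into intervals of $L\ell$ positions, and let $J$ be the interval containing $t_r$. Condition on $J$ and on the other jumps. Write $\beta(t)$ for the vector with $t_r=t$, and set $c_i(t)=(-1)^r\langle\varphi_i,\beta(t)\rangle$. Thus
$$c_i(t)-c_i(t')=\langle\varphi_i,h_t-h_{t'}\rangle .$$

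Call a high index *dense* if $c_i(t)\ne0$ for at least half of the $t\in J$, and *thin* otherwise. Average the identity $\sum_iw_i\langle\varphi_i,\psi_{\ell,x}\rangle^2=1$ over those $x$ with $x,x+\ell\in J$; there are at least $L\ell/2$ of them. Splitting by type of index gives
$$e_{\rm low}+e_{\rm dense}+e_{\rm thin}=1.$$
Let 'av' denote expectation over $\beta$ together with averaging over $r$ and $\ell$.

Each interval of the partition is selected with probability $L\ell/M$. So Jensen's inequality and inequality (3) give
$$\operatorname{av}e_{\rm low}^2\le\frac{2(p/k)^{1/2}}{kM}\|A_0\|_{\mathrm F}^2\le12(p/k)^{-1/4}\le\tfrac1{16}.$$
The conditional mean of $A(\beta)$ dominates $\frac12\sum_{\rm dense}w_i\varphi_i\varphi_i^{\mathrm T}$. Hence
$$E\,e_{\rm dense}^2\le\frac8L\,E\sum_{x\in I_r}\ell^{-1}\{\psi_{\ell,x}^{\mathrm T}A(\beta)\psi_{\ell,x}\}^2 .$$
By inequality (3), $\operatorname{av}e_{\rm dense}^2\le8V/(Lk|\mathcal L|)\le\frac1{16}$ when $C_1$ is large. It follows that $\operatorname{av}e_{\rm thin}\ge\frac12$.

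Let $G$ be the mean of $\sum_{\rm thin}w_i|c_i(t)|$ over $t\in J$. We have
$$\langle\varphi_i,\psi_{\ell,x}\rangle^2\le|\langle\varphi_i,\psi_{\ell,x}\rangle|=\ell^{-1/2}|2c_i(x+\ell/2)-c_i(x)-c_i(x+\ell)|,$$
so $e_{\rm thin}\le8\ell^{-1/2}G$.

Now take $t$ and $t'$ independent and uniform on $J$, and consider
$$(-1)^r\langle\mu\{\beta(t)\}-\mu\{\beta(t')\},h_t-h_{t'}\rangle=\sum_iw_i\lambda_i\{\operatorname{sgn}c_i(t)-\operatorname{sgn}c_i(t')\}\{c_i(t)-c_i(t')\}.$$
Every term on the right is non-negative. A thin term is at least
$$\tau w_i\big[|c_i(t)|\,1\{c_i(t')=0\}+|c_i(t')|\,1\{c_i(t)=0\}\big].$$
The conditional mean of the right-hand side is therefore at least $\tau G$. By symmetry, the left-hand side has the same conditional mean as $2(-1)^r\langle\mu(\beta),v_{r,\ell}\rangle$, where
$$v_{r,\ell}=h_{t_r}-|J|^{-1}\sum_{t\in J}h_t.$$
Setting $z=\sum_{r,\ell}(-1)^r\ell^{-1/2}v_{r,\ell}$, we obtain
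$$E\langle\mu(\beta),z\rangle\ge\tau k|\mathcal L|/32 .$$

The vector $v_{r,\ell}$ is supported in $J$ and has entries in $[-1,1]$. Thus $|\langle v_{r,\ell},v_{r,\ell'}\rangle|\le L\min(\ell,\ell')$, and vectors with different $r$ are orthogonal. This gives $\|z\|^2\le Ck|\mathcal L|L$. The Cauchy–Schwarz inequality yields $B\ge c\tau^2k\Lambda/L$, which is the assertion. $\square$

### 3.2. Consequences for the risk

*Theorem 1.* Let $R$ be the supremum of the risk of estimator (1) over scalar multiples of vectors in $\mathcal S_k$.

(a) For every tight frame and all non-random thresholds, $R\ge ck\Lambda^{3/2}$.

(b) If the frame is an orthonormal basis, then $R\ge ck\Lambda^2$.

(c) If $\sum_{i:\langle\varphi_i,\beta\rangle\ne0}w_i\|\varphi_i\|^2\le Kk\Lambda$ for all $\beta\in\mathcal S_k$, then $R\ge ck\Lambda^2/(1+K)$.

*Proof.* We may assume that $R\le k\Lambda^2$. Set $\tau^2=\Lambda/10$, and call $i$ low when $\lambda_i<\tau$.

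Fix $\beta\in\mathcal S_k$ and let $s_i=\operatorname{sgn}\langle\varphi_i,\beta\rangle$. As $a\to\infty$, the error $\hat\beta(a\beta+g)-a\beta$ tends to $e=\sum w_ie_i\varphi_i$, where
$$e_i=\begin{cases}\langle\varphi_i,g\rangle-\lambda_is_i,&s_i\ne0,\\ \eta(\langle\varphi_i,g\rangle;\lambda_i),&s_i=0.\end{cases}$$
We have $Ee=-\mu(\beta)$. By the identity of Stein (1981),
$$E(eg^{\mathrm T})=\bar A:=\sum w_i\pi_i\varphi_i\varphi_i^{\mathrm T},$$
where $\pi_i=1$ if $s_i\ne0$ and $\pi_i=\Pr(|g_1|>\lambda_i)$ otherwise. The variables $1,g_1,\ldots,g_p$ are orthonormal, so Fatou's lemma and Bessel's inequality give
$$R\ge E\|e\|^2\ge\|\mu(\beta)\|^2+\|\bar A\|_{\mathrm F}^2 .$$

In the positive semidefinite order, $\bar A$ dominates both $A(\beta)$ and $e^{-\tau^2}A_0$. Hence $B\le R$, $V\le R$ and
$$\|A_0\|_{\mathrm F}^2\le R(p/k)^{1/5}\le k(p/k)^{1/4}.$$
Lemma 1 now gives $R(V+k\Lambda)\ge ck^2\Lambda^3$.

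Part (a) follows from $V\le R$. In an orthonormal basis, $\|A(\beta)\|_{\mathrm F}^2$ counts the high indices with $s_i\ne0$. So $V\le B/\tau^2\le10R/\Lambda$, which gives part (b). Finally, the eigenvalues of $A(\beta)$ lie in $[0,1]$, so $\|A(\beta)\|_{\mathrm F}^2\le\operatorname{tr}A(\beta)$. This gives part (c). $\square$

Cycle spinning with Haar wavelets satisfies part (c) with an absolute constant $K$. It therefore keeps the squared logarithm, whatever non-random thresholds are used.

## 4. A frame that attains the bound

*Theorem 2.* There is a tight frame, depending only on $p$ and $k$ and invariant under cyclic shifts, together with non-random thresholds, for which estimator (1) has risk at most $Ck\Lambda^{3/2}$ at every $\beta\in\mathcal P_k$.

We add two components to each Haar vector. A faint, wide component gives many neighbouring coefficients the same sign near a jump, so that their biases cancel. A rapidly oscillating component balances the signs near a narrow spike.

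*Proof.* We read indices modulo $p$. Put $\theta_t=\beta_t-\beta_{t+1}$ and $\mathcal T=\{t:\theta_t\ne0\}$, so that $|\mathcal T|\le2k$. If $\varphi_j=\Phi(j)-\Phi(j-1)$, we call $\Phi$ a primitive of $\varphi$, and
$$\langle\varphi,\beta\rangle=\sum_t\theta_t\Phi(t).\tag{4}$$
For a vector with mean 0 supported on an arc, we use the primitive that vanishes outside the arc.

*The frame.* Let $\chi_x=M^{-1/2}1_{(x,x+M]}$ and $Q_\ell=\ell^{-1}\sum_x\psi_{\ell,x}\psi_{\ell,x}^{\mathrm T}$. Summing the two-scale Haar identity over shifts and telescoping gives
$$M^{-1}\sum_x\chi_x\chi_x^{\mathrm T}+\sum_{\ell=2,4,\ldots,M}Q_\ell=I.\tag{5}$$

Take $L$ dyadic with $\sqrt\Lambda\le L<2\sqrt\Lambda$, and put $\kappa=L^{-2}$. For dyadic $\ell\in[2L,M/(4L)]$ and every $x$, define the *main* and *companion* vectors
$$\varphi=\psi_{\ell,x}+\frac2{\sqrt L}\sum_{q=0}^{L-1}\varepsilon_q\psi_{\ell/L,\,x+q\ell/L}+\kappa\,\psi_{4L\ell,\,x-o},\qquad\varphi'=\psi_{\ell,x}-\psi_{4L\ell,\,x-o}.\tag{6}$$
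Here the $\varepsilon_q$ are independent fair signs and $o$ is independently uniform on $\{L\ell+1,\ldots,3L\ell\}$. The frame contains every outcome, so it is not random. The weight of $\varphi$ is $w/\ell$ times the probability of its outcome, and that of $\varphi'$ is $\kappa w/\ell$ times the probability of its outcome.

The cross-terms cancel, and scale $\ell$ contributes
$$w\{(1+\kappa)Q_\ell+(4/L)Q_{\ell/L}+4L(\kappa+\kappa^2)Q_{4L\ell}\}$$
to $\sum w_i\varphi_i\varphi_i^{\mathrm T}$. Choose $w\le1$ so that the three coefficients sum to 1. After summing over scales, every $Q_\ell$ in equation (5) has coefficient at most 1, and all but $O(\log L)$ have coefficient exactly 1. We make up the deficits with *filler* vectors $\psi_{\ell,x}$ of weight at most $1/\ell$, and add the $\chi_x$ with weight $1/M$.

The result is a tight frame whose vectors have norm at most 3. The $\chi_x$ receive threshold 0, and all other vectors receive threshold $\lambda=6\sqrt\Lambda$.

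*The noise.* The $\chi_x$ and the vectors with $\langle\varphi_i,\beta\rangle\ne0$ have total weight at most $Ck\Lambda L$. Also $\sum w_i\|\varphi_i\|^2=p$, and $\eta$ is 1-Lipschitz. By inequalities (2),
$$E\|\hat\beta(\beta+g)-\hat\beta(\beta)\|^2\le Ck\Lambda L+pe^{-\lambda^2/18}\le Ck\Lambda^{3/2}.$$

*The bias.* Write $\operatorname{cl}(\gamma)=\gamma-\eta(\gamma;\lambda)$ for clipping at $\pm\lambda$. Then $\beta-\hat\beta(\beta)=\sum w_i\operatorname{cl}(\langle\varphi_i,\beta\rangle)\varphi_i$, where the sum omits the $\chi_x$. It suffices to show that
$$\|\beta-\hat\beta(\beta)\|^2\le C\lambda^2k(\Lambda/L+\log L).\tag{7}$$
We split the sum into a bounded number of parts and bound the squared norm of each. By inequalities (2), the fillers contribute at most $C\lambda^2k\log L$ and the companions at most $C\lambda^2k\Lambda\kappa L$.

For the main vectors put $\gamma=\langle\varphi,\beta\rangle$, and let $\mathbb E$ denote averaging over $(\varepsilon,o)$. We treat the three terms of $\varphi$ separately, applying inequalities (2) to the frame (5).

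The third terms form a sum $\sum(4L\ell)^{-1}\alpha\,\psi_{4L\ell,x'}$ with $|\alpha|\le4L\kappa\lambda$. Here $\alpha=0$ unless a jump lies inside the support of $\psi_{4L\ell,x'}$. They contribute at most $C\lambda^2k\Lambda/L^2$.

The second terms form a sum $\sum(\ell/L)^{-1}\alpha\,\psi_{\ell/L,x'}$ with $|\alpha|\le2\lambda/\sqrt L$. If no jump lies inside the support of the $q$th small vector, then $\gamma$ does not depend on $\varepsilon_q$ and $\mathbb E\{\varepsilon_q\operatorname{cl}(\gamma)\}=0$. So these terms contribute at most $C\lambda^2k\Lambda/L$.

The first terms give $w\sum_{\ell,x}\ell^{-1}\{a_\ell(x)+d_\ell(x)\}\psi_{\ell,x}$, where
$$\gamma^\circ=\kappa\langle\psi_{4L\ell,x-o},\beta\rangle,\qquad a_\ell(x)=\mathbb E\operatorname{cl}(\gamma^\circ),\qquad d_\ell(x)=\mathbb E\{\operatorname{cl}(\gamma)-\operatorname{cl}(\gamma^\circ)\}.$$

Since $a_\ell$ is a moving average of $2L\ell$ terms bounded by $\lambda$, we have $|a_\ell(x+1)-a_\ell(x)|\le\lambda/(L\ell)$. The $j$th entry of $\ell^{-1}\sum_xa_\ell(x)\psi_{\ell,x}$ equals
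$$\ell^{-3/2}\sum_{x=j-\ell/2}^{j-1}\{a_\ell(x)-a_\ell(x-\ell/2)\}.$$
This is at most $\lambda/(L\sqrt\ell)$ in absolute value, and it vanishes unless $j$ is within $4L\ell$ of $\mathcal T$. The vectors for scales $\ell\le\ell'$ therefore have inner product at most $C\lambda^2kL^{-1}\sqrt{\ell/\ell'}$. So the $a_\ell$ contribute at most $C\lambda^2k\Lambda/L$.

It remains to bound $\sum_{\ell,x}d_\ell(x)^2/\ell$. We have $|d_\ell(x)|\le2\lambda$, and $d_\ell(x)=0$ unless $(x,x+\ell)$ meets $\mathcal T$. At scale $\ell$, divide $\mathcal T$ into *clusters* by cutting all gaps longer than $4L\ell$. At least one gap is cut, and the primitive of any one main vector is non-zero on at most one cluster. The clusters are nested across scales, so at most $4k$ distinct clusters occur.

Suppose first that a cluster has diameter above $\ell/L^2$, and let $\Delta$ run over its internal gaps. The number of relevant $x$ is at most
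$$\ell+\sum\min(\ell,\Delta)\le2\ell\sum\min(1,L^2\Delta/\ell).$$
A gap is internal only when $\ell\ge\Delta/(4L)$, and the sum of $\min(1,L^2\Delta/\ell)$ over these scales is $O(\log L)$. All such clusters together contribute at most $C\lambda^2k\log L$.

Now take a cluster of diameter at most $\ell/L^2$, with first point $t_0$. It has at most $2\ell$ relevant values of $x$. Summing over the cluster, put
$$\Theta=\sum\theta_t,\qquad\Theta'=\sum\theta_t(t-t_0).$$
For all but $C\ell/L$ of the relevant $x$, the cluster lies in one of the $2L$ equal closed subintervals of $[x,x+\ell]$ and is at least $2\ell/L$ from both ends. The excluded $x$ contribute at most $C\lambda^2k\Lambda/L$ in total.

For the remaining $x$, equation (4) shows that, outside an event for $o$ of probability at most $L^{-3}$,
$$\gamma=\Theta\Phi+\Theta'\Phi'+\gamma^\circ,\qquad\gamma^\circ=\kappa(\Theta\Psi+\Theta'\Psi').$$
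Here $\Phi,\Psi$ are the values at $t_0$, and $\Phi',\Psi'$ the slopes, of the corresponding primitives. By definition (6),
$$\frac{\sqrt\ell}L\le\Phi\le\sqrt\ell,\qquad\Phi'=\frac{\pm1\pm2}{\sqrt\ell},\qquad\frac{\sqrt{L\ell}}4\le\Psi\le\sqrt{L\ell},\qquad\Psi'=\frac{\pm1}{2\sqrt{L\ell}}.$$
The sign of $\Phi'$ is a fair sign independent of $o$. Each sign of $\Psi'$ has probability $\frac12+O(1/L)$.

Compare the three numbers $\lambda$, $|\Theta|\sqrt\ell$ and $|\Theta'|/\sqrt\ell$. For a given cluster, at all but $O(\log L)$ scales one of them exceeds $L^4$ times each of the others. The exceptional scales contribute at most $C\lambda^2k\log L$ in total. At the other scales there are three cases.

(i) If $\lambda$ dominates, then $|\gamma|$ and $|\gamma^\circ|$ are at most $6\lambda/L^4$.

(ii) If $|\Theta|\sqrt\ell$ dominates, then $\operatorname{cl}(\gamma)=\operatorname{cl}(\gamma^\circ)=\lambda\operatorname{sgn}\Theta$.

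(iii) If $|\Theta'|/\sqrt\ell$ dominates, then $\operatorname{cl}(\gamma)=\lambda\operatorname{sgn}(\Theta'\Phi')$ and $\operatorname{cl}(\gamma^\circ)=\lambda\operatorname{sgn}(\Theta'\Psi')$.

In each case $|d_\ell(x)|\le C\lambda/L$. These terms contribute at most $C\lambda^2k\Lambda/L^2$, which completes the proof of inequality (7). $\square$

## 5. The lasso in a non-orthogonal basis

For an invertible matrix $W$, the lasso estimate is
$$\hat\beta=W\hat\gamma,\qquad\hat\gamma=\arg\min\{\tfrac12\|Y-W\gamma\|^2+\|\gamma\|_1\}.\tag{8}$$
The tuning parameter has been absorbed into $W$. Put $f(\beta)=\|W^{-1}\beta\|_1$. For any convex penalty $f$, the risk of penalized least squares is at most
$$D(\beta)=E\operatorname{dist}^2\{g,\partial f(\beta)\},$$
where $\partial f$ is the subdifferential (Oymak and Hassibi, 2016).

*Theorem 3.* There is an invertible $W$, depending only on $p$ and $k$, such that every $\beta$ with at most $k'$ jumps, $k'\ge1$, satisfies
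$$D(\beta)\le C\{k+k'\Lambda(\log\Lambda)^4\}.$$
In particular, the lasso (8) has risk at most $Ck\Lambda(\log\Lambda)^4$ on $\mathcal P_k$. The basis for $k=1$ has risk at most $Ck'\log p\,(\log\log p)^4$ on $\mathcal P_{k'}$ for all $k'$ simultaneously.

In an orthonormal basis, a jump pays a full threshold at every scale. We shall link the scales so that a non-zero coarse coefficient lowers the effective threshold of the finer coefficients near it. The full price is then paid only where linked coefficients disagree in sign, and the construction makes this rare. The proof occupies the rest of this section.

### 5.1. Construction

Let $b=2^{16}$ and $n=\lfloor\log_b(p/k)\rfloor$. Divide $\{1,\ldots,p\}$ into at most $b(k+n)$ intervals whose lengths are powers of $b$ not exceeding $b^n$. We take $W$ block diagonal, so $D$ is additive over the intervals.

Regard one interval, of length $q=b^{n'}$, as a circle, and define $\theta$ and $\mathcal T$ on it as in Section 4. Closing the circle at most doubles the number of jumps. It is therefore enough to prove, for this interval, that
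$$D(\beta)\le C\{1+|\mathcal T|\,n(\log n)^4\}.\tag{9}$$

We identify a vector $z$ of mean 0 with its primitive $Z$, modulo constants. We write $\|Z\|_\nabla=\|z\|$ and $\theta(Z)=\sum\theta_tZ(t)=\langle z,\beta\rangle$.

Put $\ell_j=qb^{-j}$. The grid $\ell_j\mathbb Z$ divides the circle into *cells of level $j$*. For $1\le j\le n'$ and $y\in\ell_j\mathbb Z$, define the hat function
$$H_{j,y}(t)=\ell_j^{1/2}(1-|t-y|/\ell_j)_+.$$
A *node* of level $j$ is a pair $a=(j,y)$ with $y\notin\ell_{j-1}\mathbb Z$.

The $q-1$ functions $H_a$ form the Faber–Schauder basis. The coefficient $F_a(Z)$ of $Z$ in this basis is $\ell_j^{-1/2}$ times the difference between $Z(y)$ and its linear interpolant from the grid $\ell_{j-1}\mathbb Z$. If $G$ is the primitive of the centred noise, then $F_a(G)$ is Gaussian with mean 0 and variance at most $b/4$. We modify this basis in three steps.

*Step 1: covering.* For $a=(j,y)$, put
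$$u_a=H_{j,y}+\tfrac18H_{j,y-\ell_j}\quad\text{if }y-\ell_j\in\ell_{j-1}\mathbb Z,$$
and $u_a=H_{j,y}$ otherwise. Every hat of level $j$ now occurs in exactly one $u_a$. Let $\Sigma_a$ be the closed arc supporting $u_a$; it lies in $[y-2\ell_j,y+\ell_j]$.

*Step 2: flattening.* Let $m$ be the least positive integer with $4b^{(1-m)/2}\le n^{-2}$, so that $m\le C\log n$. Label the edge $(t,t+1)$ by the $n'$ digits of $t$ in base $b$, most significant first.

For $j<n'-m$, let $\mathcal D_j$ be the set of edges whose digit in position $j+m+1$ is odd and whose later digits are all even. For a node of such a level, let $\tilde u_a$ agree with $u_a$ on $\ell_{j+m}\mathbb Z$. Within each cell of level $j+m$, spread its increment equally over the edges in $\mathcal D_j$. For the remaining levels put $\tilde u_a=u_a$.

Then $0\le\tilde u_a\le\ell_j^{1/2}$ and $|\tilde u_a-u_a|\le b^{-m}\ell_j^{1/2}$. Also $\tilde u_a$ vanishes outside the interior of $\Sigma_a$, so at any point at most two functions of each level are non-zero.

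*Step 3: linking.* Let $r_j$ be the largest power of 2 dividing $j$, and put $j^-=j-r_j$. This is the indexing rule of Fenwick (1994), applied here to levels.

A node $d=(j,y)$ with $j^-=0$ has no parent. Otherwise, its *parent* $\pi(d)$ is the node of level $j^-$ whose function $u$ contains the level-$j^-$ hat centred nearest to $y$, with ties broken arbitrarily. Set
$$\rho_d=1-\sqrt{r_j/n},\qquad U_a=\tilde u_a-\sum_{d:\pi(d)=a}\rho_d\tilde u_d .$$

Suppose that $a=\pi(d)$ has level $i$. On $\Sigma_d$,
$$\tilde u_a\ge\{\tfrac18(\tfrac12-\tfrac2b)-b^{-m}\}\ell_i^{1/2}\ge\ell_i^{1/2}/32 .$$
The sum of all the functions $\tilde u$ of levels greater than $i$ is at most $2\ell_i^{1/2}/(\sqrt b-1)\le\ell_i^{1/2}/64$. Consequently
$$0\le U_a\le\tilde u_a,\qquad U_{\pi(d)}>0\ \text{ on }\Sigma_d,\qquad\Sigma_d\subset\Sigma_{\pi(d)}.\tag{10}$$

For a large absolute constant $K$, the penalty on the interval is
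$$f(\beta)=\Big|q^{-1/2}\sum_t\beta_t\Big|+\lambda\sum_a|\theta(U_a)|,\qquad\lambda=K\sqrt n\,\log n.\tag{11}$$

*Lemma 2.* The $\tilde u_a$ form a basis modulo constants, and the following statements hold.

(a) The coefficients $\xi_a$ of $G$ in this basis are Gaussian with mean 0 and variance at most $b$.

(b) There is a matrix $A$ with $\|A\zeta\|_\infty\le2n^{-2}\|\zeta\|_\infty$ such that $\sum\zeta_au_a=\sum(\zeta+A\zeta)_a\tilde u_a$ for all $\zeta$.

(c) $\|\sum\zeta_au_a\|_\nabla^2\le C\sum\zeta_a^2$.

*Proof.* Let $\|\zeta\|_\infty\le1$, and let $F$ be a Faber–Schauder coefficient of level $i$.

The level-$j$ part of $\sum\zeta_a(u_a-H_a)$ is bounded by $\ell_j^{1/2}/8$ and is linear on cells of level $j$. Its coefficient $F$ is thus 0 for $j<i$, and at most $\frac14b^{-(j-i)/2}$ in absolute value for $j\ge i$. The sum over $j$ is at most $\frac13$.

For $a$ of level $j$, we have $F(\tilde u_a-u_a)=0$ if $i\le j+m$. If $i=j+m+1+\nu$ with $\nu\ge0$, then $F(u_a)=0$, and $\tilde u_a$ varies by at most $b^{-m}\ell_j^{1/2}(2/b)^\nu$ on a cell of level $i-1$. Hence
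$$|F(\tilde u_a-u_a)|\le b^{(1-m)/2}(2/\sqrt b)^\nu .$$
At most two nodes of each level contribute, so $|F\{\sum\zeta_a(\tilde u_a-u_a)\}|\le n^{-2}$.

The matrix with entries $F_d(\tilde u_a)$ therefore differs from the identity by a matrix whose absolute row sums are at most $\frac12$. It is invertible, and its inverse has absolute row sums at most 2. This proves the basis property and parts (a) and (b).

For part (c), note that
$$\langle H_{j,y},Z\rangle_\nabla=\ell_j^{-1/2}\{2Z(y)-Z(y-\ell_j)-Z(y+\ell_j)\}.$$
A hat of level $i$ is thus orthogonal to all but three hats of each level $j$, and those inner products are at most $2b^{-|i-j|/2}$ in absolute value. The Gram matrix of the hats has bounded absolute row sums, which gives part (c). $\square$

The $U_a$ are a unit triangular transformation of the $\tilde u_a$, so they also form a basis. Hence penalty (11) has the form $\|W^{-1}\beta\|_1$.

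### 5.2. Signs of the coefficients

Put $s_a=\operatorname{sgn}\theta(U_a)$, and call $a$ *active* if $s_a\ne0$. Each level has at most $2|\mathcal T|$ active nodes. Call an active node *exceptional* if it has no parent or if $s_{\pi(a)}\ne s_a$.

*Lemma 3.* There are at most $C|\mathcal T|(\log n)^2$ exceptional nodes.

*Proof.* Nodes without parents lie on $O(\log n)$ levels, so we need count only the others. A *gap* is the arc between consecutive points of $\mathcal T$.

Let $a$ be exceptional with parent $a'$. Suppose that $U_a$ and $U_{a'}$ were both constant on $\mathcal T\cap\Sigma_{a'}$. Since $a$ is active, both constants would be positive by expression (10). Then $\theta(U_a)$ and $\theta(U_{a'})$ would be positive multiples of the same sum of jumps, which is a contradiction.

So there is a gap inside $\Sigma_{a'}$ across which some $\tilde u_d$ changes, where $d$ is $a'$, a child of $a'$ or a grandchild of $a'$. We say that this gap *marks* $a'$.

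Consider a gap of length $\Delta$, and let $i\le n'$ be the largest integer with $\ell_i\ge\Delta$. Suppose that it marks a node of level $j'$ through a node $d$ of level $j$. Since $\Delta\le3\ell_{j'}$, we have $j'\le i+1$. There are three possibilities.

(i) $j<i-m$. The gap lies in two cells of level $i$, and $\mathcal D_j$ meets one of them. So $j+m+1$ is the position of the last odd digit among the $i$ digits of that cell. This allows two values of $j$, and hence six of $j'$.

(ii) $j'\ge i-m$. This allows $m+2$ values of $j'$.

(iii) $j'<i-m\le j$. Since $j'$ arises from $j$ by deleting its lowest binary ones, we have $j<j'+r_{j'}$. Thus $j'$ is the largest multiple of $r_{j'}$ not exceeding $i-m$. This allows $O(\log n)$ values.

The arcs $\Sigma_{a'}$ of one level have bounded overlap. So at most $C|\mathcal T|\log n$ nodes are marked.

It remains to count their active children. The children of a node $a'$ lie on $O(\log n)$ levels. On level $j$ the number of active children is at most
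$$C\Big\{1+\sum_{\text{gaps in }\Sigma_{a'}}\min(1,\Delta/\ell_j)\Big\}.$$
The terms 1 sum to at most $C|\mathcal T|(\log n)^2$.

For each $j$, a given gap occurs in a bounded number of these sums, and only if $j^-\le i+1$. The levels $j\le i+1$ contribute $O(1)$, by a geometric sum. The levels with $j^-\le i+1<j$ number $O(\log n)$, because there is at most one for each value of $r_j$. Summing over the gaps completes the proof. $\square$

### 5.3. Proof of theorem 3

The first term of penalty (11) contributes at most 2 to $D(\beta)$. The subgradients of the second term have primitives
$$\lambda\sum_av_aU_a=\lambda\sum_a(v_a-\rho_av_{\pi(a)})\tilde u_a,$$
where $|v_a|\le1$ for all nodes and $v_a=s_a$ for active nodes. We set $v_{\pi(a)}=0$ when $a$ has no parent.

Let $\Omega$ be the event that $\max|\xi_a|\le K_1\sqrt n$. By lemma 2(a) we can fix $K_1$ so that $\Pr(\Omega^{\rm c})\le b^{-10n}$. On $\Omega^{\rm c}$ take $v=s$. The squared distance is then at most $2\|g\|^2+2\lambda^2q^4$, so this event contributes $O(1)$.

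Now work on $\Omega$. Given $\zeta$ with $\|\zeta\|_\infty\le3\lambda$, put $\xi'=\xi+A\zeta$. For large $n$,
$$|\xi'_a|\le x_a:=|\xi_a|+1\le\lambda.$$
Define $v$ from coarse levels to fine. For an active node, $v_a=s_a$. For an inactive node, $v_a$ is $\rho_av_{\pi(a)}+\xi'_a/\lambda$ clipped to $[-1,1]$. The map
$$\zeta\mapsto\big(\lambda(v_a-\rho_av_{\pi(a)})-\xi'_a\big)_a$$
is continuous and sends the cube $\|\zeta\|_\infty\le3\lambda$ into itself. By Brouwer's theorem it has a fixed point $\zeta$. At this point lemma 2(b) gives
$$\lambda\sum v_aU_a-G=\sum\zeta_au_a .$$
By lemma 2(c), the squared distance is at most $C\sum\zeta_a^2$. We bound this sum over three kinds of node.

*Exceptional nodes.* Each has $\zeta_a^2\le9\lambda^2$. By lemma 3 they contribute at most $C|\mathcal T|\lambda^2(\log n)^2$.

*Other active nodes.* On level $j$ these satisfy $|\zeta_a|\le\lambda\sqrt{r_j/n}+x_a$. Since $\sum_{j\le n}r_j\le Cn\log n$, they contribute at most $C|\mathcal T|(\lambda^2\log n+n)$ in expectation.

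*Inactive nodes.* Here $|\zeta_a|\le x_a$, and $\zeta_a=0$ unless clipping occurs. The value before clipping is at most $\rho_a|v_{\pi(a)}|+x_a/\lambda$ in absolute value, and clipping does not increase it. A chain of successive parents has at most $2\log n$ nodes. So, for $K$ large, clipping cannot occur on $\Omega$ at a node with no active ancestor.

Otherwise, let $a=a_1,a_2,\ldots,a_{h+1}$ be the chain from $a$ to its nearest active ancestor. Iterating the preceding bound shows that clipping at $a$ requires
$$x_{a_1}+\cdots+x_{a_h}>\lambda(1-\rho_{a_h}).\tag{12}$$
Let $\nu$ be the difference between the levels of $a$ and $a_{h+1}$. The steps $r_j$ at least double along the chain, so the last step exceeds $\nu/2$. The right-hand side of inequality (12) therefore exceeds $K\sqrt{\nu/2}\,\log n$.

Since $h\le\min(\nu,2\log n)$, one of at most $\nu$ specified variables $x_{a_i}$ must exceed $K\sqrt{\nu/8}$. By lemma 2(a), this has probability at most $b^{-4\nu}$ when $K$ is large. By the Cauchy–Schwarz inequality, $a$ contributes at most $Cb^{-2\nu}$ in expectation.

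By expression (10), a node has at most $4b^\nu$ descendants $\nu$ levels below it. Summing over $\nu\ge1$ and over the at most $2|\mathcal T|n$ active nodes gives $C|\mathcal T|n$.

As $\lambda^2=K^2n(\log n)^2$, the three bounds prove inequality (9), and hence the theorem. $\square$

## 6. Application to Gaussian designs

Suppose now that $X$ is an $N\times p$ matrix of independent standard Gaussian entries and that $y=X\beta$. We say that a penalty *recovers* $\beta$ if $\beta$ is its unique minimizer among the vectors that fit $y$ exactly.

*Theorem 4.*

(a) Let $W$ be the basis of theorem 3, and fix $\beta\in\mathcal P_k$. If $N\ge Ck\Lambda(\log\Lambda)^4$, then $\|W^{-1}\cdot\|_1$ recovers $\beta$ with probability at least $1-e^{-cN}$.

(b) For every orthonormal basis $\{\varphi_i\}$ and all non-random weights $\omega_i\ge0$, there is a $\beta\in\mathcal S_k$ with the following property. If $N\le ck\Lambda^2$, then $\sum\omega_i|\langle\varphi_i,\cdot\rangle|$ recovers $\beta$ with probability at most $2\exp(-c'k\Lambda^2)$, where $c'>0$ is absolute.

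*Proof.* For part (a) we use the theorem of Gordon (1988), in the form used by Chandrasekaran *et al.* (2012). With probability at least $1-e^{-u^2/2}$, every unit vector $h$ in the descent cone of $f$ at $\beta$ satisfies
$$\|Xh\|\ge\sqrt{N-1}-\sqrt{D(\beta)}-u.$$
Take $u=\sqrt N/2$ and apply theorem 3.

For part (b), call the $d=\lfloor k(p/k)^{1/4}\rfloor$ indices of smallest weight low. Apply lemma 1 with $\tau=1$, taking $\lambda_i=0$ for low indices and $\lambda_i=1$ for high indices. Then $B$ and $V$ both equal the largest number of non-zero high coefficients. So some $\beta\in\mathcal S_k$ has $s\ge ck\Lambda$ such coefficients; this is immediate if $V>k\Lambda^3$. Let $\gamma$ be its coefficient vector, and let $\sigma$ equal $\operatorname{sgn}\gamma$ on these $s$ indices and 0 elsewhere.

Deleting rows of $X$ cannot help recovery, so we may take $N=\lfloor c_0k\Lambda^2\rfloor$ with $c_0$ small. The matrix $Z$ with columns $X\varphi_i$ has independent standard Gaussian entries.

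We use the quotient property of Gaussian matrices (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, chapter 11). If $d\ge2N$, then with probability at least $1-e^{-cN}$ every $e\in\mathbb R^N$ can be written as $Zx$, with $x$ supported on the $d$ given columns and
$$\|x\|_1\le C\|e\|/\sqrt{\log(d/N)}.$$
Take $e=Z\sigma$, which has norm at most $2\sqrt{sN}$ with probability at least $1-e^{-cN}$. We obtain an $x$ supported on the low indices with $\|x\|_1\le C\sqrt{sN/\Lambda}\le s$, provided that $c_0$ is small.

For small $\epsilon>0$, the vector $\gamma+\epsilon(x-\sigma)$ differs from $\gamma$ and has the same fit. Its penalty is no larger, because no low weight exceeds a high weight. $\square$

## 7. Discussion

In terms of rates, the comparison made by Tibshirani *et al.* (2005) extends well beyond Haar wavelets. On well separated blocks, the fused lasso with the true bounds beats soft thresholding in every orthonormal basis by a factor of order $\Lambda$, and in every tight frame by a factor of order $\sqrt\Lambda$. However, a second penalty is not needed to come close to the minimax rate. The basis of Section 5 does so with an ordinary lasso, and it also handles closely spaced jumps, for which the risk of the fused lasso can grow like a power of $p$.

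The lower bounds concern transformations and thresholds that are fixed in advance. They do not cover hard thresholding, refitting or bases chosen from the data. The constants in both constructions are large, so the constructions establish rates and are not proposals for data analysis.

We have not determined whether the factor $(\log\Lambda)^4$ in theorem 3 can be removed. For $k\ge2$, the risk of the lasso in the best basis lies between constant multiples of $k\Lambda$ and $k\Lambda(\log\Lambda)^4$.
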